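# Adaptive Submodular Cover: Asymptotically Optimal Guarantees for Every Moment and Every Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is cheap on average may be very expensive on a small set of outcomes. We bound the entire cost distribution of the adaptive greedy policy for covering an adaptive submodular function with quota $Q$ and gap $\eta$. On self-certifying, strongly adaptive monotone instances, greedy approximates the $L_p$ norm of the cost within $\ln(Q/\eta)+p+\mathrm e$, for all $p\ge1$ at once. The best previous factor was $(p+1)^{1+1/p}(\ln(Q/\eta)+1)$. Greedy also approximates the mean cost of the worst $\varepsilon$ fraction of outcomes within $\ln(Q/(\eta\varepsilon))+\mathrm e$, for all $\varepsilon$ at once. Unless $\mathrm{NP}=\mathrm{RP}$, both bounds are optimal up to a factor $1-o(1)$ as $Q/\eta$ grows, uniformly in $p$ and $\varepsilon$. We also answer two questions of Golovin and Krause. Their original logarithmic bound for general instances is true and needs neither of their strong conditions. On the other hand, the worst-case cost of self-certifying instances is hard to approximate within any constant, even for $Q/\eta=4$.

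## 1 Introduction

In many sequential problems one pays for actions, observes their random outcomes, and continues until a goal is met. A physician orders tests until one diagnosis remains, or an engineer deploys unreliable sensors until a region is monitored. Golovin and Krause (2011, 2017) introduced *adaptive submodularity* to explain why a greedy policy does well on such problems.

Their main theorem on coverage concerns the average cost. Let $Q$ be the utility to be reached, $\eta$ the smallest possible shortfall from $Q$, and $\delta$ the smallest probability of a realization. Write $K=Q/\eta$. Under strengthened forms of monotonicity and submodularity, the theorem states the ratio $(\ln(K/\delta)+1)^2$ in general and $(\ln K+1)^2$ for self-certifying instances. For the worst-case cost they prove the ratio $\ln(K/\delta)+1$.

Often neither objective is the right one. The average hides the patients whose diagnosis takes very long, while the worst case may be decided by an outcome that almost never occurs. Two standard families of objectives lie between them: the $L_p$ norms of the cost, and the *conditional value at risk* $\mathrm{CVaR}_\varepsilon$, which is the mean of the worst $\varepsilon$ fraction of outcomes.

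The strongest earlier result is that of Al-Thani, Cui and Nagarajan (2022). For monotone utilities determined by the observations, they show that greedy approximates the $L_p$ norm within $(p+1)^{1+1/p}(\ln K+1)$, and they ask for the right constant. In their bound, risk aversion multiplies the logarithm. We show that it only adds to it.

Our contributions, listed in Table 1, are the following.

- We prove one inequality comparing the cost distribution of greedy with that of any covering policy. It yields the ratios $\ln K+p+\mathrm e$ and $\ln(K/\varepsilon)+\mathrm e$, where $\mathrm e=2.718\ldots$
- We prove that no polynomial time policy improves the coefficient of $\ln K$, of $p$, or of $\ln(1/\varepsilon)$.
- For general instances, we prove the ratio $\ln(K/\delta)+1$ for all of these objectives, including the average cost.

| Objective | Previous ratio | New ratio | Hardness |
|---|---|---|---|
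| $L_p$ norm | $(p+1)^{1+1/p}(\ln K+1)$ | $\ln K+p+\mathrm e$ | $(1-o(1))(\ln K+p)$ |
| $\mathrm{CVaR}_\varepsilon$ | none known to us for general $\varepsilon$ | $\ln(K/\varepsilon)+\mathrm e$ | $(1-o(1))\ln(K/\varepsilon)$ |
| Worst case | $\ln(K/\delta)+1$ | unchanged | no constant ratio for $K=4$ |
| Average, general instances | $(\ln(K/\delta)+1)^2$ | $\ln(K/\delta)+1$ | $(1-o(1))\ln(K/\delta)$ (known) |

*Table 1: Summary of results. The first three rows concern self-certifying, strongly adaptive monotone instances.*

### 1.1 Organization

We fix notation in §2 and state the guarantees for the greedy policy in §3. Applications follow in §4 and hardness results in §5. We discuss earlier work in §6 and conclude in §7. The Appendix contains the proofs for §3 and §5.

## 2 Adaptive Stochastic Coverage

We work in the model of Golovin and Krause (2017).

### 2.1 Items and Realizations

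There is a finite set $E$ of items with costs $c(e)>0$, and a finite set $O$ of states. A random *realization* $\Phi:E\to O$ is drawn from a known prior. Selecting $e$ reveals $\Phi(e)$. A *partial realization* $\psi$ is a set of observed (item, state) pairs, and $\Phi\sim\psi$ is the event that $\Phi$ agrees with $\psi$. We abbreviate $\mathbb E[\,\cdot\mid\Phi\sim\psi]$ to $\mathbb E[\,\cdot\mid\psi]$. Only realizations and partial realizations of positive probability are considered, and $\delta=\min_\phi\mathbb P[\Phi=\phi]$.

The utility is a function $f:2^E\times O^E\to[0,Q]$ with $f(E,\phi)=Q$ for all $\phi$. The number $\eta\in(0,Q]$ is such that $f$ takes no value in $(Q-\eta,Q)$. Define the *residual* and the *expected marginal benefit* by
$$R(\psi)=Q-\mathbb E[f(\operatorname{dom}\psi,\Phi)\mid\psi],\qquad \Delta(e\mid\psi)=R(\psi)-\mathbb E\big[R(\psi\cup\{(e,\Phi(e))\})\mid\psi\big].$$

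### 2.2 Adaptive Monotonicity and Submodularity

We always assume the following two properties.

- *Adaptive monotonicity:* $\Delta(e\mid\psi)\ge0$.
- *Adaptive submodularity:* $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\operatorname{dom}\psi'$.

The utility is *strongly adaptive monotone* if $R(\psi)\ge R(\psi')$ whenever $\psi\subseteq\psi'$. An instance is *self-certifying* if, for each $\psi$, the equality $f(\operatorname{dom}\psi,\phi)=Q$ holds for all $\phi\sim\psi$ or for none. In that case $R(\psi)\in\{0\}\cup[\eta,Q]$. Both properties hold when $f$ is a monotone function of the observed pairs, which is the model of Al-Thani et al. (2022). Our upper bounds do not use the *strong adaptive submodularity* condition of Golovin and Krause.

### 2.3 Policies

A policy $\pi$ chooses each item as a function of its observations so far. Its total cost $C_\pi$ is a random variable. It is a *covering* policy if it always stops with residual zero. Let
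$$g(\psi)=\max_{e\in E}\Delta(e\mid\psi)/c(e).$$
An *$\alpha$-approximate greedy policy* stops if $g(\psi)=0$, and otherwise selects an item with $\Delta(e\mid\psi)/c(e)\ge g(\psi)/\alpha$. The greedy policy is the case $\alpha=1$.

### 2.4 Moments and Tails

For a random variable $X\ge0$, let $\|X\|_p=\mathbb E[X^p]^{1/p}$ and $q_X(u)=\min\{t\ge 0:\mathbb P[X>t]\le u\}$. For $\varepsilon\in(0,1]$, let
$$\mathrm{CVaR}_\varepsilon(X)=\frac1\varepsilon\int_0^\varepsilon q_X(u)\,du=\inf_{k>0}\Big\{k+\frac1\varepsilon\,\mathbb E(X-k)^+\Big\}.\tag{1}$$
The second expression is due to Rockafellar and Uryasev (2002). The quantity $\mathrm{CVaR}_\varepsilon(C_\pi)$ is the average cost when $\varepsilon=1$ and the worst-case cost when $\varepsilon\le\delta$.

## 3 Guarantees for the Greedy Policy

### 3.1 Self-Certifying Instances

Our main result bounds every tail of the greedy cost.

**Theorem 1.** *Fix a self-certifying instance. Let $\Lambda=\ln K+\mathrm e$ if $f$ is strongly adaptive monotone, and $\Lambda=\ln K+\ln(2+\ln K)+3$ otherwise. Let $\pi$ be an $\alpha$-approximate greedy policy and $\pi^*$ any covering policy. Then for all $\varepsilon\in(0,1]$,*
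$$\mathrm{CVaR}_\varepsilon(C_\pi)\le\alpha\left(\Lambda\,\mathrm{CVaR}_\varepsilon(C_{\pi^*})+\int_\varepsilon^1\mathrm{CVaR}_v(C_{\pi^*})\,\frac{dv}{v}\right).$$

The integral accounts for the randomness in the progress of greedy. It carries no factor depending on $K$, and this is why the following bounds are additive.

**Corollary 2.** *In the setting of Theorem 1, for all $p\ge1$ and $\varepsilon\in(0,1]$,*
$$\|C_\pi\|_p\le\alpha(\Lambda+p)\,\|C_{\pi^*}\|_p,\qquad \mathrm{CVaR}_\varepsilon(C_\pi)\le\alpha\Big(\Lambda+\ln\frac1\varepsilon\Big)\mathrm{CVaR}_\varepsilon(C_{\pi^*}).$$

The greedy policy does not depend on $p$ or $\varepsilon$, whereas $\pi^*$ may be chosen separately for each objective.

### 3.2 General Instances

If an instance is not self-certifying, a dependence on $\delta$ is unavoidable for efficient policies (Golovin and Krause, 2017, §5.2). In this case one factor serves all of our objectives.

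**Theorem 3.** *Let $\pi$ be an $\alpha$-approximate greedy policy, $\pi^*$ any covering policy, and $\Lambda_\delta=\ln(K/\delta)+1$. For every nondecreasing convex function $F$,*
$$\mathbb E[F(C_\pi)]\le\mathbb E[F(\alpha\Lambda_\delta C_{\pi^*})].$$
*In particular, $\pi$ is an $\alpha\Lambda_\delta$-approximation for the average cost, every $L_p$ norm, and every $\mathrm{CVaR}_\varepsilon$.*

### 3.3 Discussion

Since $(p+1)^{1+1/p}>p+\mathrm e$, Corollary 2 improves the bound of Al-Thani et al. for every $p\ge1$ and $K\ge1$. For the $p$-th moment with $p$ fixed, it lowers the coefficient of $(\ln K)^p$ from $(p+1)^{p+1}$ to $1$. For the norm with $p=\ln K$, it lowers the ratio from $\Theta(\ln^2K)$ to $O(\ln K)$.

For the average cost, Theorem 3 is exactly the bound for general instances that Golovin and Krause (2011) first claimed. Nan and Saligrama (2017) found an error in that proof, and the revised paper lists the bound as open. It also asks whether strong adaptive submodularity is needed. Theorems 1 and 3 show that logarithmic ratios hold without it.

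## 4 Applications

Golovin and Krause (2017, §§7–9) verify that three problems are adaptive submodular, strongly adaptive monotone and self-certifying. Corollary 2 therefore applies to each of them.

**Corollary 4.** *The greedy policy has ratio $\ln K+p+\mathrm e$ for the $L_p$ norm of the cost, and ratio $\ln(K/\varepsilon)+\mathrm e$ for $\mathrm{CVaR}_\varepsilon$, in the following problems.*

1. *Stochastic submodular coverage with independent items, with $K=Q/\eta$. For stochastic set cover, $K$ is the number of elements.*
2. *Influencing $Q$ people in the independent cascade model with full-adoption feedback, with $K=Q$.*
3. *Identifying a hypothesis by generalized binary search, with $1/K$ the least prior probability of a hypothesis.*

## 5 Hardness of Approximation

A *polynomial time policy* is a possibly randomized covering policy that computes each selection in time polynomial in the description of the instance. In the instances below, $f$, the posterior probabilities and the marginal benefits are all computable in polynomial time.

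**Theorem 5.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Consider integer-valued instances with quota at most $Q$ that are self-certifying, strongly adaptive monotone, adaptive submodular, and submodular for each fixed realization.*

*For every $\gamma>0$ there is a $Q_0$ such that, for all fixed $Q\ge Q_0$, $p\ge1$ and $\varepsilon\in(0,1]$, no polynomial time policy achieves*

*(a) the ratio $(1-\gamma)\ln(Q/\varepsilon)$ for $\mathrm{CVaR}_\varepsilon$, or*

*(b) the ratio $(1-\gamma)(\ln Q+p)$ for the $L_p$ norm.*

*Moreover,*

*(c) for $Q=4$, no polynomial time policy achieves a constant ratio for the worst-case cost.*

The threshold $Q_0$ does not depend on $p$ or $\varepsilon$. Thus Corollary 2 is asymptotically optimal whichever of its terms dominates. Part (c) gives a negative answer to the question of Golovin and Krause (2017, §5.2.3) whether the worst-case cost of self-certifying instances can be approximated within $\ln K+1$.

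## 6 Related Work

### 6.1 Average Cost

The logarithmic guarantee for deterministic submodular cover is due to Wolsey (1982). For independent items, an $O(\ln K)$ ratio follows from Im, Nagarajan and van der Zwaan (2016), and Hellerstein, Kletenik and Parthasarathy (2021) proved $\ln K+1$.

For adaptive submodular utilities with unit costs, Esfandiari, Karbasi and Mirrokni (2021) bound the expected greedy cost by $(\mathbb E[C_{\pi^*}]+1)\ln(|E|K)+1$. Al-Thani et al. (2022) prove the ratio $4(\ln K+1)$ for arbitrary costs. Harris and Nagarajan (2024) exhibit an instance with $K=1$ on which greedy is not optimal. Hence the self-certifying bound $(\ln K+1)^2$ fails at $K=1$, and the constant $\mathrm e$ in Theorem 1 cannot be replaced by $1$.

### 6.2 Other Objectives

The moment bound of Al-Thani et al. is the result closest to ours. It extends to covering several functions at once, which we do not treat. That extension contains $L_p$ set cover, where the factor $(p+1)^{1+1/p}$ is optimal (Bansal, Batra, Farhadi and Tetali, 2023). Yuan and Tang (2022) obtain the worst-case ratio $\ln K+1$ under a different assumption, worst-case submodularity. Theorem 5(c) shows that adaptive submodularity cannot replace it.

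### 6.3 Techniques

Several ingredients of our proofs are borrowed. Lemma 6 is the data-dependent bound of Golovin and Krause, and we also use their randomized truncation of a policy and their accounting by price per unit of benefit. Stopping greedy at a threshold on the marginal benefit appears in Esfandiari et al. Comparing greedy with a truncated optimal policy through non-completion probabilities is the method of Im et al. and Al-Thani et al. The hardness proof uses standard XOR secret sharing.

## 7 Conclusions

One greedy policy is asymptotically the best efficient policy for every $L_p$ norm and every tail average of the covering cost. We have not determined the lower-order terms, nor the exact thresholds for small $K$. We also do not know whether the $\ln\ln K$ term in Theorem 1 is necessary without strong adaptive monotonicity.

## Appendix A: Proofs

### A.1 Preliminaries

In §§A.1–A.4 we divide $f$ by $\eta$, so that $\eta=1$ and $K=Q\ge1$. We assume $R(\emptyset)>0$, since otherwise greedy pays nothing. Write $C=C_{\pi^*}$, which is then always positive. Let $e_1,e_2,\ldots$ be the items selected by $\pi^*$, and let $\chi_j$ be its observations after $j$ selections.

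By adaptive submodularity, $g(\psi')\le g(\psi)$ whenever $\psi\subseteq\psi'$. Since $R\ge0$, we have $0\le\Delta(e\mid\psi)\le R(\psi)$. If $R(\psi)=0$, then $g(\psi)=0$ and every extension of $\psi$ has residual zero.

**Lemma 6.** *For every $\psi$, $\;R(\psi)\le g(\psi)\,\mathbb E[C\mid\psi]$.*

*Proof.* Add the observations of $\pi^*$ to $\psi$ one at a time. The final residual is zero, and $e_j$ is determined by $\chi_{j-1}$. Hence
$$R(\psi)=\mathbb E\Big[\sum_j\Delta(e_j\mid\psi\cup\chi_{j-1})\,\Big|\,\psi\Big].$$
The $j$-th term is at most $g(\psi)c(e_j)$. ∎

In particular, $\pi$ stops exactly when the residual is zero. Let $\Psi_0\subset\dots\subset\Psi_\ell$ be the random sequence of nodes that $\pi$ visits in its decision tree. We let each item $e$ take $c(e)/\alpha$ units of time. Thus $\Psi_i$ is reached at time $t_i=c(\operatorname{dom}\Psi_i)/\alpha$, and the run ends at $T=t_\ell=C_\pi/\alpha$. Put $t_{\ell+1}=\infty$, and note that $\Psi_i$ determines $t_{i+1}$. For $t\in[t_i,t_{i+1})$ define
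$$\Psi(t)=\Psi_i,\qquad g_t=g(\Psi_i),\qquad G_t=\int_t^\infty g_s\,ds.$$
The rate $g_t$ is nonincreasing and right-continuous, and it is positive exactly when $t<T$.

A *cut* is a random node obtained by following $\pi$ to the first node that satisfies some condition on that node, or to the end of the run. Conditioning on a cut having the value $\psi$ is the same as conditioning on $\Phi\sim\psi$. For example, $\Psi(t)$ is a cut for each fixed $t$.

**Lemma 7.** *If $\tau$ is a random time and $\Psi(\tau)$ is a cut, then $\mathbb E[G_\tau\mid\Psi(\tau)]\le R(\Psi(\tau))$.*

*Proof.* If $\Psi(\tau)=\Psi_i$, the greedy rule gives
$$G_\tau\le\sum_{i\le j<\ell}(t_{j+1}-t_j)\,g(\Psi_j)\le\sum_{i\le j<\ell}\Delta(\pi(\Psi_j)\mid\Psi_j).$$
The conditional expectation of the last sum telescopes to $R(\Psi_i)$. ∎

### A.2 Proof of Theorem 1

#### The Strategy

Fix $\varepsilon\in(0,1]$ and a threshold $k>0$. Define
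$$t_\varepsilon=\int_\varepsilon^1\mathrm{CVaR}_v(C)\,\frac{dv}v,\qquad t^*=t_\varepsilon+(\Lambda-1)k.$$
We will prove
$$\mathbb E(T-t^*)^+\le k\varepsilon+\Lambda\,\mathbb E(C-k)^+.\tag{2}$$
By (1), this gives
$$\mathrm{CVaR}_\varepsilon(T)\le t^*+\frac1\varepsilon\mathbb E(T-t^*)^+\le t_\varepsilon+\Lambda\Big(k+\frac1\varepsilon\mathbb E(C-k)^+\Big).$$
Taking the infimum over $k$ then proves the theorem.

There are three steps. We first show that little benefit remains at time $t_\varepsilon$. Next, at any node where the price $1/g$ is at least $\mu$, we bound the residual by a multiple of $g$ plus a charge to the spending of $\pi^*$ beyond $k$. Finally we integrate these bounds over $\mu$. Each is applied at a time chosen so that the multiples of $g$ cancel against the progress of greedy during $[t_\varepsilon,t^*]$.

#### The Initial Phase

**Lemma 8.** $\mathbb E[G_{t_\varepsilon}]\le Q\varepsilon$.

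*Proof.* Let $u(t)=\mathbb E[G_t]/Q$. This function is continuous, piecewise linear and nonincreasing, with $u(0)\le1$ and right derivative $u'(t)=-\mathbb E[g_t]/Q$.

Fix $t$ with $u=u(t)>0$. Put $Y=\mathbb E[G_t\mid\Psi(t)]/Q$ and $M=\mathbb E[C\mid\Psi(t)]$. Lemmas 6 and 7 give $0\le Y\le1$ and $Y\le g_tM/Q$. By the Cauchy–Schwarz inequality,
$$u^2=\mathbb E[Y]^2\le\mathbb E\Big[\sqrt{(g_t/Q)\,MY}\Big]^2\le\frac{\mathbb E[g_t]}Q\,\mathbb E[MY]=-u'(t)\,\mathbb E[CY].$$
For every $k'>0$ we have $CY\le k'Y+(C-k')^+$, so (1) gives $\mathbb E[CY]\le u\,\mathrm{CVaR}_u(C)$. Therefore
$$1\le-u'(t)\,\frac{\mathrm{CVaR}_{u(t)}(C)}{u(t)}.$$
If $u(t_\varepsilon)>\varepsilon$, integrating over $[0,t_\varepsilon]$ yields
$$t_\varepsilon\le\int_{u(t_\varepsilon)}^{u(0)}\mathrm{CVaR}_v(C)\,\frac{dv}v<t_\varepsilon,$$
a contradiction. ∎

#### Charging the Residual

**Lemma 9.** *There are a positive, piecewise continuous function $\zeta$ on $[k/Q,\infty)$ and nonnegative random variables $W_\mu$ such that*
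$$\int_{k/Q}^\infty\zeta(\mu)\,d\mu=(\Lambda-1)k,\qquad \int_{k/Q}^\infty\mathbb E[W_\mu]\,d\mu\le\Lambda\,\mathbb E(C-k)^+,$$
*and, for all $\mu\ge k/Q$ and all $\psi$ with $g(\psi)\le1/\mu$,*
$$R(\psi)\le\mu\,\zeta(\mu)\,g(\psi)+\mathbb E[W_\mu\mid\psi].\tag{3}$$

*Proof.* Increasing $\zeta$ preserves (3). It therefore suffices to find a nonnegative $\zeta$ whose integral is less than $(\Lambda-1)k$.

*A randomized replay of $\pi^*$.* Let $r_j\in[0,1]$ be the fraction of $c(e_j)$ that falls within the first $k$ units spent by $\pi^*$. It is determined by $\chi_{j-1}$, and $\sum_jr_jc(e_j)=\min\{C,k\}$. Using fresh randomness, give $e_j$ a duration $d_j$. With probability $r_j$ the duration is zero, and otherwise it is exponential with mean $c(e_j)$. The replay reveals the state of $e_j$ at time $d_1+\dots+d_j$. Its total duration $D$ satisfies
$$\mathbb E[D]=\mathbb E(C-k)^+.$$
If $r_j>0$, then $r_i=1$ for all $i<j$. So the items of zero duration form a prefix.

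Fix $\psi$ and $\mu$ as in the lemma, and write $g=g(\psi)$. We may assume $R(\psi)>0$, and hence $R(\psi)\ge1$. Let $X_y$ be the residual of $\psi$ together with everything the replay has revealed by time $y\ge0$. Set
$$h(y)=\mathbb E[X_y\mid\psi],\qquad s(y)=\mathbb P[X_y>0\mid\psi].$$
Then $h(y)\le Qs(y)$ and $s(y)\le\mathbb P[D>y\mid\psi]$.

Given the earlier observations and $d_1,\dots,d_j$, revealing $e_j$ lowers the residual in expectation by $\Delta(e_j\mid\psi\cup\chi_{j-1})$. This is at most $g\,c(e_j)$, and it is zero if the residual is already zero. Item $e_j$ is revealed at time zero with conditional probability $r_j$. After time zero, the replay is a finite continuous-time Markov chain in which the running item $e$ finishes at rate $1/c(e)$. Hence $h$ and $s$ are differentiable, and
$$R(\psi)-h(0)\le gk,\qquad -h'(y)\le g\,s(y).\tag{4}$$

For a parameter $\theta\in(0,1]$, let $a=(\theta\mu-k)^+$ and $b=Q\mu-k\ge a$. Define
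$$V_\mu=\frac1\mu\int_a^b\mathbf 1[D>y]\,dy+Q\,\mathbf 1[D>b].$$
Integrating (4) over $[0,b]$, and using $h(b)\le Qs(b)$ and $g\le1/\mu$, we obtain
$$R(\psi)\le g\Big(k+\int_0^as(y)\,dy\Big)+\mathbb E[V_\mu\mid\psi].\tag{5}$$
For $y>0$, the condition $a<y<b$ is equivalent to $(y+k)/Q<\mu<(y+k)/\theta$. Consequently
$$\int_{k/Q}^\infty V_\mu\,d\mu=\big(\ln(Q/\theta)+1\big)D.\tag{6}$$

We will choose $W_\mu\ge V_\mu$. For $\mu\le k/\theta$ we have $a=0$, so (5) implies (3) with $\zeta(\mu)=k/\mu$. This range contributes $k\ln(Q/\theta)$ to the integral of $\zeta$. It remains to treat $\mu>k/\theta$.

*Case 1: $f$ is strongly adaptive monotone.* Take $\theta=1$. The residual never increases and takes values in $\{0\}\cup[1,Q]$. So every decrease in $\mathbf 1[X>0]$ comes with at least as large a decrease in $X$. With $x=k/\mu<1$, (4) then gives
$$1-s(0)\le R(\psi)-h(0)\le x,\qquad -s'(y)\le-h'(y)\le s(y)/\mu.$$
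Thus $s(y)\mathrm e^{y/\mu}$ is nondecreasing. Since $a/\mu=1-x$,
$$s(a)\ge(1-x)\mathrm e^{x-1},\qquad \frac1\mu\int_0^as(y)\,dy\le(\mathrm e^{1-x}-1)\,s(a).$$
Combining these two bounds,
$$\begin{aligned}
\frac1\mu\Big(k+\int_0^as(y)\,dy\Big)&\le(\mathrm e-1)s(a)+x-(\mathrm e-\mathrm e^{1-x})s(a)\\
&\le(\mathrm e-1)s(a)+x-(\mathrm e^x-1)(1-x)\\
&=(\mathrm e-1)s(a)+1-(1-x)\mathrm e^x.
\end{aligned}$$
Multiply by $\mu g\le1$ and substitute into (5). This proves (3) with
$$\zeta(\mu)=1-\Big(1-\frac k\mu\Big)\mathrm e^{k/\mu}\ge0\quad(\mu>k),\qquad W_\mu=V_\mu+(\mathrm e-1)\,\mathbf 1[k<\mu<k+D].$$
By (6), $\int W_\mu\,d\mu=(\ln Q+\mathrm e)D=\Lambda D$. On $(k,\infty)$ the function $\zeta$ has antiderivative $\mu-\mu\mathrm e^{k/\mu}$, so its integral there is $(\mathrm e-2)k$. Its total integral is $(\Lambda-2)k$.

*Case 2: $f$ is only adaptive monotone.* Take $\theta=1/(2+\ln Q)$. For $\mu>k/\theta$, the first term on the right of (5) is at most $g\theta\mu\le\theta\le\theta R(\psi)$. So (3) holds with $W_\mu=V_\mu/(1-\theta)$, and with $\zeta(\mu)=0$ on this range. The integral of $\zeta$ is $k\ln(Q/\theta)<(\Lambda-1)k$. The bound on $W_\mu$ follows from (6), because
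$$\frac{1+\ln(Q/\theta)}{1-\theta}=2+\ln Q+\ln(2+\ln Q)+\frac{\ln(2+\ln Q)}{1+\ln Q}\le\Lambda.\qquad∎$$

#### Integrating over Prices

For $\mu\ge k/Q$ define
$$\sigma(\mu)=t_\varepsilon+\int_{k/Q}^\mu\zeta(\nu)\,d\nu,\qquad \tau_\mu=\min\{t\ge\sigma(\mu):g_t\le1/\mu\}.$$
The map $\sigma$ is an increasing bijection from $[k/Q,\infty)$ onto $[t_\varepsilon,t^*)$. Let $\hat\mu$ be its inverse, and set $\hat\mu(t)=\infty$ for $t\ge t^*$. Define the bounded random variable
$$Z=\int_{t_\varepsilon}^{t^*}\min\{1,\hat\mu(t)g_t\}\,dt.$$

The node $\Psi(\tau_\mu)$ is the first $\Psi_i$ with $t_{i+1}>\sigma(\mu)$ and $g(\Psi_i)\le1/\mu$, so it is a cut. Also $\mu g_{\tau_\mu}\le\min\{1,\mu g_{\sigma(\mu)}\}$. Lemma 7 and (3) therefore give
$$\mathbb E[G_{\tau_\mu}]\le\zeta(\mu)\,\mathbb E\big[\min\{1,\mu g_{\sigma(\mu)}\}\big]+\mathbb E[W_\mu].$$
Integrate over $\mu$ and substitute $t=\sigma(\mu)$, $dt=\zeta(\mu)\,d\mu$. The result is
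$$\int_{k/Q}^\infty\mathbb E[G_{\tau_\mu}]\,d\mu\le\mathbb E[Z]+\Lambda\,\mathbb E(C-k)^+.\tag{7}$$

For a bound in the other direction, fix a realization. When $t_\varepsilon\le t<T$, we have $\tau_\mu\le t$ exactly if $\mu\le\min\{\hat\mu(t),1/g_t\}$. Exchanging the order of integration,
$$\frac kQ\,G_{t_\varepsilon}+\int_{k/Q}^\infty G_{\tau_\mu}\,d\mu\ \ge\ \int_{t_\varepsilon\le t<T}g_t\min\{\hat\mu(t),1/g_t\}\,dt\ =\ Z+(T-t^*)^+.$$
Take expectations, and apply (7) and Lemma 8. The term $\mathbb E[Z]$ cancels, leaving (2). This proves Theorem 1. ∎

### A.3 Proof of Corollary 2

The bound on $\mathrm{CVaR}_\varepsilon$ follows because $\mathrm{CVaR}_v(C)\le\mathrm{CVaR}_\varepsilon(C)$ for $v\ge\varepsilon$.

For the norm, let $q=q_C$ and $H(u)=\int_u^1q(v)\,dv/v$. Exchanging the order of integration gives
$$\int_\varepsilon^1\mathrm{CVaR}_v(C)\,\frac{dv}v=\int_0^1q(w)\Big(\frac1{\max\{w,\varepsilon\}}-1\Big)dw\le\int_0^1\frac{q(w)\,dw}{\max\{w,\varepsilon\}}=\frac1\varepsilon\int_0^\varepsilon H(u)\,du.$$
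So Theorem 1 implies $\int_0^\varepsilon q_T\le\int_0^\varepsilon(\Lambda q+H)$ for every $\varepsilon$. The function $q_T^{p-1}$ is nonnegative and nonincreasing, so it is a nonnegative combination of indicators of intervals $(0,\varepsilon)$. Together with Hölder's inequality, this yields
$$\|T\|_p^p=\int_0^1q_T^{p-1}q_T\le\int_0^1q_T^{p-1}(\Lambda q+H)\le\|T\|_p^{p-1}\big(\Lambda\|q\|_p+\|H\|_p\big).$$
The dual form of Hardy's inequality states that $\|H\|_p\le p\|q\|_p$ for every nonnegative $q$ (Hardy, Littlewood and Pólya, 1952, Theorem 328; for $p=1$ it is an identity). Since $\|q\|_p=\|C\|_p$, the claim follows. ∎

### A.4 Proof of Theorem 3

Let $M_i=\mathbb E[C\mid\Psi_i]$. For $i<\ell$ let $a_i=(t_{i+1}-t_i)/M_i$, and put $A_i=\sum_{j<i}a_j$. The greedy rule and Lemma 6 give
$$R(\Psi_i)\ge\Delta(\pi(\Psi_i)\mid\Psi_i)\ge(t_{i+1}-t_i)\,g(\Psi_i)\ge a_iR(\Psi_i).$$
Hence $a_i\le1$ and $\mathbb E[R(\Psi_{i+1})\mid\Psi_i]\le\mathrm e^{-a_i}R(\Psi_i)$. Since $\Psi_i$ determines $A_{i+1}$, the process $\mathrm e^{A_i}R(\Psi_i)$, stopped at $\ell$, is a nonnegative supermartingale starting at or below $Q$.

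Let $\psi$ be a nonterminal node of depth $i$. The supermartingale property gives $\mathbb P[\Phi\sim\psi]\,\mathrm e^{A_i}R(\psi)\le Q$. On the other hand,
$$\mathbb P[\Phi\sim\psi]\,R(\psi)=\sum_{\phi\sim\psi}\mathbb P[\Phi=\phi]\,\big(Q-f(\operatorname{dom}\psi,\phi)\big)\ge\delta,$$
because some term is positive. Therefore $A_{\ell-1}\le\ln(Q/\delta)$ and $A_\ell\le\Lambda_\delta$ on every realization.

For $x\in[0,\Lambda_\delta]$, let $i(x)$ be the first index with $i=\ell$ or $A_{i+1}>x$. Then $\Psi_{i(x)}$ is a cut, so $M_{i(x)}=\mathbb E[C\mid\Psi_{i(x)}]$. Moreover,
$$T=\sum_{i<\ell}a_iM_i\le\int_0^{\Lambda_\delta}M_{i(x)}\,dx.$$
Apply Jensen's inequality to the average over $x$, and then to the conditional expectation:
$$\mathbb E[F(\alpha T)]\le\frac1{\Lambda_\delta}\int_0^{\Lambda_\delta}\mathbb E\big[F(\alpha\Lambda_\delta M_{i(x)})\big]\,dx\le\mathbb E[F(\alpha\Lambda_\delta C)].$$
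The stated ratios follow by taking $F(y)=y^p$, or $F(y)=(y-k)^+$ together with (1). ∎

### A.5 Proof of Theorem 5

We hide items that make steady progress among items that make random progress with the same mean. Locating the hidden items requires solving Set Cover. We use the following known fact (Bellare et al., 1993; see also Dinur and Steurer, 2014). For every constant $B\ge1$, given a set system $(U,\mathcal S)$ and an integer $k$, it is NP-hard to distinguish the case that $k$ sets cover $U$ from the case that every cover has more than $Bk$ sets.

#### The Instance

Fix a rational $\gamma\in(0,1/4]$ and integers $m\ge2$, $J\ge0$, $n\ge1$ and $L\ge1$. None of these depends on the Set Cover instance. Put
$$x=1-\frac1m,\qquad z=1+\gamma,\qquad N=\Big\lceil\frac{p\ln z}{\ln(1/x)}\Big\rceil,\qquad \beta=\frac{x^N}m.$$
Then $xz^{-p}\le x^N\le z^{-p}$. The parameters $N$ and $\beta$ matter only when $J>0$.

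There are independent *gadgets* $0,\dots,J$.

- A gadget $j<J$ has one token and $N+m+1$ items. It is *broken* with probability $\beta$ and *working* otherwise.
- Gadget $J$ has $n$ tokens and $\lceil(m+1)L/\gamma\rceil+m+1$ items. It is always working.

Every item of gadget $j$ costs $z^j$. An independent, uniformly random set $S_j$ of $m+1$ of its items is *special*, and the rest are *ordinary*. The state of a special item reports $S_j$ and whether the gadget is broken. The state of an ordinary item is the set of tokens of its gadget that it *kills*. In a working gadget it kills each token independently with probability $1/m$, and in a broken gadget it kills none.

Given $\psi$, let $\nu_j$ be the number of tokens of gadget $j$ not killed by an observed item. Let $b_j$ be the number of its observed special items that report a working gadget. Define
$$w(0)=m^2,\qquad w(b)=(m-1)(m+1-b)\quad(1\le b\le m+1).$$
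The successive decrements of $w$ are $m,m-1,\dots,m-1$. Set
$$R_j(\psi)=\nu_j\,w(b_j),\qquad R(\psi)=\prod_{j=0}^JR_j(\psi),\qquad f(A,\phi)=nm^{2J+2}-R(\phi|_A).$$
The quota is $nm^{2J+2}$. It is always attainable, because gadget $J$ is working.

Finally we add *key items*, which do not affect $f$. Encode $(S_0,\dots,S_J)$ as a bit string. Draw strings $(Z_u)_{u\in U}$ uniformly, subject to their XOR being that string. Each set $A\in\mathcal S$ gives a key item of cost $1/k$ with state $(Z_u)_{u\in A}$. Key items that do not cover $U$ have states independent of the gadgets. Key items that cover $U$ reveal the sets $S_j$ and nothing else about the gadgets. Since the gadgets have constant size, posteriors and marginal benefits are computable in polynomial time.

**Lemma 10.** *The instance has all the structural properties listed in Theorem 5.*

*Proof.* The utility is an integer-valued monotone function of the observed pairs, so the instance is self-certifying and strongly adaptive monotone. For a fixed realization, each $\nu_j$ and each $w(b_j)$ is a nonnegative, nonincreasing, supermodular function of the selected set. Products preserve these three properties together, so $f(\cdot,\phi)$ is submodular.

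We turn to adaptive submodularity. Key items have marginal benefit zero. An unobserved item $e$ of gadget $j$ has $\Delta(e\mid\psi)=\Delta_j(e\mid\psi)\prod_{i\ne j}R_i(\psi)$, where $\Delta_j$ is the expected decrease in $R_j$. The product is nonincreasing, so it suffices to show that $\Delta_j$ is nonincreasing too. If $\nu_j=0$, then $\Delta_j$ is zero and remains so. Assume $\nu_j>0$.

Suppose no special item of the gadget has been observed. In a working gadget, the expected decrease is $\nu_jm$ whether $e$ is special or ordinary. So $\Delta_j=\nu_jm(1-\rho)$, where $\rho$ is the posterior probability that the gadget is broken. For $j=J$ we have $\rho=0$. For $j<J$, after $a\le N$ ordinary observations,
$$\rho=\frac{\beta}{\beta+(1-\beta)x^a}\le\frac\beta{x^N}=\frac1m,$$
whether or not $S_j$ is known. This increases with $a$. Thus $\Delta_j$ is nonincreasing on such partial realizations and is at least $\nu_j(m-1)$.

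Suppose instead that a special item has been observed. If the gadget is broken, $\Delta_j=0$. If it is working, $\Delta_j=\nu_j(m-1)$ for special $e$, and $\Delta_j=\nu_jw(b_j)/m$ for ordinary $e$. These quantities are nonincreasing and at most $\nu_j(m-1)$. ∎

#### A Cheap Policy

Suppose $k$ sets cover $U$. Let $\pi^*$ select their key items, and then one special item from each of gadgets $0,1,\dots$ until it finds a working gadget. It finishes by selecting the other $m$ special items of that gadget.

The first working gadget is $j$ with probability at most $\beta^j\le z^{-jp}$. In that case the cost is at most $1+\sum_{i<j}z^i+(m+1)z^j\le(m+2+1/\gamma)z^j$. Hence
$$\|C_{\pi^*}\|_p\le(J+1)^{1/p}(m+2+1/\gamma),\qquad\text{and}\qquad C_{\pi^*}\le m+2\ \text{ if }J=0.\tag{8}$$

#### Policies without the Key

Call a possibly randomized covering policy *blind* if it selects no key items. Define
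$$P=(1-\gamma)\big(1-\exp(-nx^L)\big),\qquad \kappa=\frac{x}{m\binom{N+m+1}{m+1}}.$$

**Lemma 11.** *Let $T'$ be the cost of a blind policy. If $J=0$, then $\mathbb P[T'\ge L]\ge P$. For every $J$,*
$$\|T'\|_p\ge(P\kappa^J)^{1/p}\,\min\Big\{Lz^J,\ L+\frac N\gamma(1-z^{-J})\Big\}.\tag{9}$$

*Proof.* By conditioning on its coins, we may assume that the policy is deterministic. Consider a *scripted run*, in which gadget $J$ answers truthfully and each gadget $j<J$ answers as follows. The first $N$ items selected in it are ordinary and kill nothing. Its remaining items are special and report that it is broken. These answers have positive probability and keep $R_j>0$, so the run continues until $R_J=0$.

Let $\mathcal E$ be the event that the scripted run selects at least $L$ items of gadget $J$, and that the first $L$ of them are ordinary and leave a token alive. This event depends only on gadget $J$. Until a special item is seen, $S_J$ is uniform among the unselected items. So $L$ selections avoid it with probability at least $1-\gamma$, by the choice of the gadget's size. The kills are independent of this, and therefore
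$$\mathbb P[\mathcal E]\ge(1-\gamma)\big(1-(1-x^L)^n\big)\ge P.$$
This proves the claim for $J=0$.

Now fix an outcome of gadget $J$ in $\mathcal E$, and stop the scripted run at its $L$-th selection in that gadget. Let $a_j\le N$ be the number of ordinary answers given by gadget $j<J$. The real gadget $j$ agrees with all of its scripted answers with probability at least
$$\binom{N+m+1}{m+1}^{-1}\frac{x^{a_j}}m.$$
Indeed, if all the answers were ordinary, it suffices that $S_j$ is one particular consistent set and that these $a_j$ items kill nothing. Otherwise $a_j=N$, and it suffices that $S_j$ is the reported set and that the gadget is broken.

Put $u=\sum_{j<J}a_j/N\in[0,J]$. By independence and $x^N\ge xz^{-p}$, the real run follows the script with probability at least $\kappa^Jz^{-pu}$. When it does, its cost is at least
$$Lz^J+\sum_{j<J}a_jz^j\ge Lz^J+\frac N\gamma(z^u-1).$$
To see the last inequality, note that for a given $u$ the sum is smallest when the cheapest gadgets are filled first. It then interpolates the convex function $N(z^u-1)/\gamma$ linearly between integers.

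Conditioned on our outcome of gadget $J$, the $p$-th moment of $T'$ is thus at least
$$\kappa^J\Big(Lz^{J-u}+\frac N\gamma(1-z^{-u})\Big)^p.$$
The expression in parentheses is affine in $z^{-u}$, so it is smallest at $u=0$ or $u=J$. Averaging over $\mathcal E$ gives (9). ∎

#### The Reduction

**Lemma 12.** *Let $\mathcal R$ be $\|\cdot\|_p$ or $\mathrm{CVaR}_\varepsilon$, and let $B_2<B_1$ be constants. Suppose every blind policy has $\mathcal R(T')\ge B_1$. Suppose also that some polynomial time policy $\mathcal A$ has $\mathcal R(C_{\mathcal A})\le B_2$ whenever $k$ sets cover $U$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Let $B$ be the total cost of all gadget items, which is a constant. Let $\mathcal F$ be the event that $C_{\mathcal A}\le B$ and the key items selected by $\mathcal A$ cover $U$.

Define a blind policy that simulates $\mathcal A$ and answers its key items using independent uniform strings. If $\mathcal A$ requests a key item that would complete a cover, the blind policy instead selects all remaining gadget items and stops. Before that moment the real key states are uniform and independent of the gadgets, so the two runs can be coupled to agree. Since $T'\le B$ always, the coupling gives $T'\le C_{\mathcal A}+B\,\mathbf 1_{\mathcal F}$.

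The functional $\mathcal R$ is monotone, subadditive and positively homogeneous. So if $k$ sets cover $U$, then $\mathcal R(\mathbf 1_{\mathcal F})\ge(B_1-B_2)/B$. We have $\|\mathbf 1_{\mathcal F}\|_p=\mathbb P[\mathcal F]^{1/p}$ and $\mathrm{CVaR}_\varepsilon(\mathbf 1_{\mathcal F})\le\mathbb P[\mathcal F]/\varepsilon$. Hence $\mathbb P[\mathcal F]$ is at least a positive constant.

On $\mathcal F$, the policy exhibits a cover by at most $Bk$ sets. Sampling a realization (up to negligible error), running $\mathcal A$ and checking for such a cover therefore solves the gap version of Set Cover with one-sided error. ∎

#### Choosing the Parameters

By Lemma 12, it suffices to separate the blind policies from the bounds in (8).

For (a) and (b) we obtain the factor $1-O(\gamma)$ with an absolute implied constant, and rescaling $\gamma$ then gives the theorem. Let $m=\lceil\gamma^{-2}\rceil$, let $J_0$ be the least integer with $z^{J_0}\ge2/\gamma$, and let $n=\lfloor Q/m^{2J_0+2}\rfloor$. For $J\le J_0$ the quota is at most $Q$. Take $Q_0$ large enough, in terms of $\gamma$ only, that $\ln(\gamma n)\ge(1-\gamma)\ln Q\ge1$. We use the inequality $x^{m-1}\ge1/\mathrm e$.

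*Part (a).* Take $J=0$ and $L=\lfloor(m-1)\ln(\gamma n/\varepsilon)\rfloor$. Then $nx^L\ge\varepsilon/\gamma$, and by concavity
$$P\ge(1-\gamma)(1-\mathrm e^{-1/\gamma})\,\varepsilon\ge(1-\gamma)^2\varepsilon.$$
By Lemma 11, every blind policy has
$$\mathrm{CVaR}_\varepsilon(T')\ge(1-\gamma)^2L\ge(1-O(\gamma))\,m\ln(Q/\varepsilon).$$
By (8), the optimum is at most $m+2=(1+O(\gamma))m$.

*Part (b).* Take $J=J_0$ and $L=\lfloor(m-1)(\ln n+\gamma p)\rfloor$. Then $nx^L\ge\mathrm e^{-\gamma p}$, so $P\ge\mathrm e^{-\gamma p}/4$. We have $N\le mp$, so for fixed $\gamma$ the quantity $\kappa^{-J}$ is bounded by a polynomial in $p$. Hence there is a $p_0$, depending only on $\gamma$, such that for $p\ge p_0$,
$$(P\kappa^J)^{1/p}\ge1-2\gamma,\qquad (J+1)^{1/p}\le1+\gamma.$$
Furthermore,
$$\frac N\gamma\ge(1-\gamma)(m-1)p,\qquad z^{-J}\le\frac\gamma2,\qquad Lz^J\ge\frac{2L}\gamma\ge(m-1)(\ln n+p).$$
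For $p\ge p_0$, (9) now gives $\|T'\|_p\ge(1-O(\gamma))\,m(\ln Q+p)$, while (8) bounds the optimum by $(1+O(\gamma))m$.

For $p<p_0$, enlarge $Q_0$ so that $p_0\le\gamma\ln Q_0$, and use the instance of part (a) with $\varepsilon=1$. Its optimum is at most $m+2$, and
$$\|T'\|_p\ge\mathbb E[T']\ge(1-O(\gamma))\,m\ln Q\ge(1-O(\gamma))\,m(\ln Q+p).$$

*Part (c).* Suppose a polynomial time policy has a constant worst-case ratio $r$. Take $m=2$, $n=1$, $J=0$, $\gamma=1/4$ and $L>4r$, so that the quota is $4$. When $k$ sets cover $U$, (8) shows that the policy never pays more than $4r$. By Lemma 11, every blind policy has $\mathrm{CVaR}_P(T')\ge L>4r$. Lemma 12 with $\varepsilon=P$ gives $\mathrm{NP}=\mathrm{RP}$. This completes the proof of Theorem 5. ∎
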